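\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}

\newenvironment{proof}{\noindent{\sc Proof.}\ \rm}{\hfill$\Box$\medskip}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Fb}{\bar F_{\beta}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\eqd}{\stackrel{\rm d}{=}}

\begin{document}

\begin{center}
{\Large\bf The Equivalence Theorem for the $GI/G/1$ Retrial Queue\\[2pt]
without Subexponentiality:\\[4pt]
A Universal Bound and a Sharp Threshold}

\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
In a heavy-tailed retrial queue, the tail probability of the number of customers is usually found from the equivalence theorem, which replaces it by the tail probability $p$ in the same queue without retrials. This theorem is known for Poisson or Markovian input under subexponential assumptions. We study the stable $GI/G/1$ retrial queue with exponential retrial times and a continuous interarrival distribution, and we do not assume subexponentiality. For every service time distribution $F_\beta$, we prove that retrials multiply $p$ by at most a constant times a power of $1+\log(1/p)$. The two tails are equivalent whenever $F_\beta$ is long-tailed and $-\log\Fb(t)=O(t/\log t)$, and $t/\log t$ cannot be replaced here by any function of larger order. For Poisson arrivals we obtain three further results. The first is an explicit bound, valid at all levels, stable loads and retrial rates, which is attained in heavy traffic if the service variance is finite. The second is a necessary and sufficient condition for equivalence. The third is the exact second order effect of retrials under the two tail conditions above.
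\end{abstract}

\section{Introduction}

The probability that a queue holds more than $j$ customers is a basic quantity in dimensioning. For a retrial queue it is seldom available in closed form, and one usually compares the system with the standard queue, in which blocked customers wait in line. Let $L_\mu$ and $L_\infty$ be the time-stationary numbers of customers with and without retrials. The \emph{equivalence theorem} is the statement
\begin{equation}\label{equiv}
P\{L_\mu>j\}\sim P\{L_\infty>j\},\qquad j\to\infty .
\end{equation}
We ask for which service times (\ref{equiv}) is true, and how large its error can be when nothing is known about the service time tail.

Our model is the $GI/G/1$ retrial queue. The interarrival times $T_1,T_2,\ldots$ are i.i.d.\ with a continuous distribution and mean $1/\lambda$. A customer who finds the server idle enters service, and any other customer joins an orbit of unlimited size. Each customer in the orbit retries independently, after exponential times with rate $\mu\in(0,\infty)$, until it finds the server idle. The service times $B_1,B_2,\ldots$ are positive, i.i.d.\ and independent of the arrivals and the retrial clocks. They have distribution $F_\beta$, tail $\Fb$ and moments $\beta_n$. Throughout, $\rho=\lambda\beta_1<1$. We also assume $P\{B_1>T_1\}>0$, since otherwise nobody is ever blocked.

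The general theory of retrial queues can be found in Falin and Templeton (1997)~\cite{FT}. Shang, Liu and Li (2006)~\cite{SLL} proved (\ref{equiv}) for the $M/G/1$ retrial queue when $L_\infty$ is subexponential. Yamamuro (2012)~\cite{Yam} and Masuyama (2013)~\cite{Mas} extended subexponential equivalence to batch Poisson and batch Markovian arrivals. For regularly varying tails, Liu, Min and Zhao (2018)~\cite{LMZ} found the asymptotic size of the error in (\ref{equiv}). Liu and Zhao (2018)~\cite{LZ}, whose paper is our starting point, obtained a two-term expansion of $P\{L_\mu>j\}$ under a second order regular variation condition. For light-tailed service times, Kim, Kim and Ko (2007)~\cite{KKK} showed that retrials can multiply a geometric tail by a power of $j$.

These results leave three matters open. (1)~They prescribe the type of the tail, so they do not show what equivalence depends on. (2)~They are limits for fixed parameters. The second order coefficient in \cite{LZ} diverges as $\rho\uparrow1$ or $\mu\downarrow0$, and it gives no guarantee at a finite level. (3)~They rely on generating functions and stochastic decompositions, which are not available for general renewal arrivals.

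Some of our results need no assumption on $F_\beta$. The others use the following one.

\medskip
\noindent{\bf Assumption A.}
{\it
\begin{description}
\item[(A1)] $F_\beta$ is long-tailed, that is, $\Fb(t)>0$ for all $t$ and $\Fb(t+1)\sim\Fb(t)$ as $t\to\infty$.
\item[(A2)] $\Fb(t)\ge e^{-ct/\log t}$ for some $c>0$ and all large $t$.
\end{description}}

Assumption A covers:
\begin{description}
\item[(i)] all regularly varying tails with finite mean;
\item[(ii)] lognormal tails, Weibull tails with any shape in $(0,1)$, and the tail $e^{-t/\log t}$;
\item[(iii)] distributions for which $L_\infty$ is not subexponential (see Remark~\ref{rem:nonsub}).
\end{description}

Write $p_j=P\{L_\infty>j\}$ and $q_j=P\{L_\infty=j\}$. Our main result is as follows.

\begin{theorem}\label{th:main}
Consider the $GI/G/1$ retrial queue described above.
\begin{description}
\item[(i)] For every $F_\beta$ there is a constant $C$, depending on the model but not on $j$, such that
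\begin{equation}\label{universal}
p_j\le P\{L_\mu>j\}\le C\,p_j\Bigl(1+\log\frac1{p_j}\Bigr)^{C},\qquad j\ge0 .
\end{equation}
In particular, $\log P\{L_\mu>j\}\sim\log P\{L_\infty>j\}$.
\item[(ii)] Under (A2), the ratio $P\{L_\mu>j\}/p_j$ is bounded. Under (A1) and (A2), it tends to $1$.
\item[(iii)] Let $\omega$ be any function with $\omega(t)/(t/\log t)\to\infty$. There is a stable $M/G/1$ queue satisfying (A1), with $\Fb(t)\ge e^{-\omega(t)}$ for all large $t$, such that for every $\mu$,
\[
\limsup_{j\to\infty}P\{L_\mu>j\}/p_j=\infty .
\]
\end{description}
\end{theorem}

\begin{remark}
The power of the logarithm in (\ref{universal}) cannot be dropped, since for the $M/M/1$ retrial queue the ratio has order $j^{\lambda/\mu}$. Part (iii) says that (A2) is the best possible growth condition. It does not say that equivalence fails for every lighter tail (see Remark~\ref{rem:sub}).
\end{remark}

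For Poisson arrivals the bound can be made explicit. Let $\Gamma_a$ be a gamma r.v.\ with shape $a$ and scale $1$. Let $V_m$ be the sum of $m$ independent r.v.'s with the equilibrium density $\Fb/\beta_1$. Define
\[
\Psi_\theta(p)=P\Bigl\{\Gamma_{1+\theta}>\log\frac1p\Bigr\}
=\frac1{\Gamma(1+\theta)}\int_0^p\Bigl(\log\frac1v\Bigr)^{\theta}dv,
\qquad
\theta_m=\frac1\mu E\frac{m}{V_m}\quad(m\ge2).
\]

\begin{theorem}\label{th:bound}
For every stable $M/G/1$ retrial queue, every $j\ge0$ and every $m\ge2$,
\begin{equation}\label{explicit}
P\{L_\mu>j\}\le\exp\Bigl\{\frac{3m(1-\rho)}{\rho\mu\beta_1}\Bigr\}\,\Psi_{\theta_m}(p_j).
\end{equation}
Here $\theta_2<3/(\mu\beta_1)$ and $\theta_m\downarrow\theta_\infty=2\beta_1/(\mu\beta_2)$, with $\theta_\infty=0$ if $\beta_2=\infty$.

If $\beta_2<\infty$, the bound is attained in heavy traffic. Namely, fix $F_\beta$ and $\mu$, and let $\rho\uparrow1$, $p_j\to p\in(0,1)$, $m\to\infty$ and $m(1-\rho)\to0$. Then both sides of (\ref{explicit}) converge to $\Psi_{\theta_\infty}(p)$.
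\end{theorem}

The last result identifies the second order effect of retrials without regular variation. Put
\begin{equation}\label{Delta}
\Delta(j)=\frac{\lambda}{\mu(1-\rho)}\sum_{k=1}^\infty\frac{q_k}{k}\,P\{j-k<L_\infty\le j\}.
\end{equation}

\begin{theorem}\label{th:second}
Consider the stable $M/G/1$ retrial queue.
\begin{description}
\item[(i)] For every $F_\beta$, (\ref{equiv}) holds if and only if $\Delta(j)=o(p_j)$. Thus it holds for all $\mu$ or for none.
\item[(ii)] Under Assumption A, as $j\to\infty$,
\[
P\{L_\mu=j\}\sim P\{L_\infty=j\}
\qquad\mbox{and}\qquad
P\{L_\mu>j\}=P\{L_\infty>j\}+\Delta(j)+o(\Delta(j)).
\]
\end{description}
\end{theorem}

Section~\ref{sec:2} collects facts about the standard queue. Section~\ref{sec:3} proves an estimate for conditioned geometric sums, which is the source of the threshold $t/\log t$. Section~\ref{sec:4} proves a comparison inequality that takes the place of the stochastic decomposition. Theorem~\ref{th:main} is proved in Section~\ref{sec:5}, and Theorems~\ref{th:bound} and~\ref{th:second} in Section~\ref{sec:6}. Section~\ref{sec:7} gives final remarks and numerical values.

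\section{Preliminary}\label{sec:2}

The letter $C$ denotes positive constants that depend only on the model and may change from line to line. A prime on a r.v.\ denotes an independent copy, and $B,T$ are generic service and interarrival times.

A \emph{geometric sum} with parameter $\alpha\in(0,1)$ is a r.v.\ $X=S_J$, where $S_k=Y_1+\cdots+Y_k$, the $Y_i$ are i.i.d.\ and nonnegative, and $J$ is independent of them with $P\{J\ge k\}=\alpha^k$ for $k\ge0$.

Let $Z_k=\sum_{i\le k}(B_i-T_i)$. The stationary waiting time of the standard first-come first-served queue is $W\eqd\sup_{k\ge0}Z_k$. It is a geometric sum of ladder heights, with parameter $\alpha=P\{W>0\}$ (see Asmussen (2003)~\cite{Asm}, Chapters VIII and X). Restarting the walk when it first reaches $[x,\infty)$ gives the ``new worse than used'' property of Brown (1990)~\cite{Brown}:
\begin{equation}\label{nwu}
P\{W\ge x+y\}\ge P\{W\ge x\}P\{W\ge y\}.
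\end{equation}
This is trivially true if $x$ or $y$ is negative.

Let $t_0=0$, $t_n=T_1+\cdots+T_n$ and $N_t=\max\{n:t_n\le t\}$, all independent of $W$. Since $P\{t_n\le x\}\le e^{sx}(Ee^{-sT})^n$ for every $s>0$, we have
\begin{equation}\label{superexp}
P\{t_n\le x\}=o(b^n)\qquad\mbox{for all fixed }x,b>0 .
\end{equation}
For all integers $j$, define
\[
G=N_W,\qquad g_j=P\{G=j\},\qquad H(j)=P\{G\ge j\}.
\]
Then $H(j)=P\{W\ge t_j\}>0$ for $j\ge0$. By (\ref{nwu}),
\begin{equation}\label{super}
H(i+k)\ge H(i)H(k)\qquad\mbox{for all integers }i,k.
\end{equation}

A customer departing from the standard queue leaves $N_{W+B}$ customers behind. The number found by an arrival has the same distribution. Lindley's equation $W\eqd(W+B-T)^+$ gives $P\{N_{W+B}\ge j\}\le H(j-1)$, with equality for $j\ge2$. Hence
\begin{equation}\label{depart}
P\{N_{W+B}=j\}=g_{j-1},\qquad j\ge2 .
\end{equation}

\begin{lemma}\label{lem:basic}
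For $0\le k<j$ put $w_j(k)=H(k)g_{j-1-k}/H(j)$. Then, for $j\ge0$,
\begin{equation}\label{pH}
\rho H(j)\le p_j\le \frac{H(j)}{H(1)},
\end{equation}
\begin{equation}\label{wbounds}
w_j(k)\le\frac1{H(1)},\qquad
\sum_{k=0}^{j-1}w_j(k)\le\frac1{H(1)}\Bigl(1+\log\frac1{H(j)}\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Services that begin with at least $j$ customers waiting occur at rate $\lambda H(j)$ and have mean length $\beta_1$. This gives the lower bound in (\ref{pH}). The queue can exceed $j$ during an interarrival interval only if the arrival that opens the interval finds at least $j$ customers. The length of the interval is independent of this event. So $p_j\le H(j-1)\le H(j)/H(1)$.

The first bound in (\ref{wbounds}) follows from (\ref{super}). For the second, note that $P\{H(G)\le v\}\le v$ and $H(G)H(G')\le H(G+G')$. With $U,U'$ uniform on $(0,1)$, we get
\[
H(j)\sum_kw_j(k)\le P\{G+G'\ge j-1\}\le P\{UU'\le H(j-1)\}
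=H(j-1)\Bigl(1+\log\frac1{H(j-1)}\Bigr).
\]
Now use $H(j)\le H(j-1)\le H(j)/H(1)$.
\end{proof}

Suppose next that the arrivals are Poisson. Then $L_\infty\eqd N_{W+B}\eqd G+N_B$, with independent terms. Also, $G$ is a geometric sum with parameter $\rho$ and summands $Y_i\eqd N_{V_1}$, and
\begin{equation}\label{renewal}
\rho P\{Y_1=k\}=a_k\stackrel{\rm def}{=}P\{N_B>k\},\qquad
g_n=\sum_{k\ge0}a_kg_{n-k}\quad(n\ge1).
\end{equation}
Markov's inequality gives
\begin{equation}\label{alower}
a_k=E\Fb(t_{k+1})\ge\tfrac12\Fb(2(k+1)/\lambda).
\end{equation}
Let $\beta(s)=Ee^{-sB}$. The stochastic decomposition (\cite{FT}, Chapter 1; see also \cite{LZ}, Section 2) states that $L_\mu\eqd L_\infty+R_\mu$, with independent terms, where
\begin{equation}\label{Rgf}
Ez^{R_\mu}=\exp\Bigl\{-\frac\lambda\mu\int_z^1\frac{1-\beta(\lambda-\lambda v)}{\beta(\lambda-\lambda v)-v}\,dv\Bigr\}.
\end{equation}
The integrand equals $\sum_{k\ge1}\rho^k(Ev^{Y_1})^k$. By the Pollaczek--Khinchine formula it also equals $(1-\rho)^{-1}\sum_{n\ge1}q_nv^{n-1}$. Thus $R_\mu$ is compound Poisson with L\'evy measure
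\begin{equation}\label{nu}
\nu_n=\frac{\lambda}{\mu(1-\rho)}\,\frac{q_n}{n}
=\frac{\lambda}{\mu n}\sum_{k\ge1}\rho^kP\{N_{V_k}=n-1\},\qquad n\ge1 .
\end{equation}
Write $|\kappa|$ for the mass of a finite measure $\kappa$. If $R$ is compound Poisson with L\'evy measure $\kappa$ and $f\ge0$, summing the exponential series shows that
\begin{equation}\label{cp}
\sum_k\kappa_kf(j-k)\le cf(j)\ \mbox{ for all }j
\qquad\Longrightarrow\qquad Ef(j-R)\le e^{c-|\kappa|}f(j).
\end{equation}

The next lemma is a closure property of a familiar kind; compare Garsia, Orey and Rodemich (1962)~\cite{GOR} and Xu, Foss and Wang (2015)~\cite{XFW}. We prove the form that we need.

\begin{lemma}\label{lem:long}
Under (A1), $H(j+1)\sim H(j)$. If, in addition, the arrivals are Poisson, then $g_{j+1}\sim g_j$.
\end{lemma}

\begin{proof}
Recall that a long-tailed function decays more slowly than any exponential. Fix $\delta\in(0,1)$, and choose $M\ge1$ with $\Fb(x+1)\ge(1-\delta)\Fb(x)$ for $x\ge M$. For a ladder height $Y$,
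\[
\ell(x)\stackrel{\rm def}{=}\alpha P\{Y>x\}=\sum_{k\ge0}E\bigl[\Fb(x-Z_k+T_{k+1});\,Z_0,\ldots,Z_k\le0\bigr],\qquad x\ge0 .
\]
So $\ell$ satisfies the same inequality. Put $f(x)=P\{W>x\}$. For $x\ge0$,
\[
f(x)=\alpha E[f(x-Y);Y\le M]+E\,\ell(\max\{M,x-W\}).
\]
Hence $d(x)=(1-\delta)f(x)-f(x+1)$ satisfies $d(x)\le\alpha E[d(x-Y);Y\le M]$ for $x\ge0$. Since $d\le1$, iteration gives $d(x)\le\alpha^{\lfloor x/M\rfloor}$. This is $o(f(x))$, because $f\ge\ell$. Thus $W$ is long-tailed, and $P\{W\ge x+T\}\sim P\{W\ge x\}$. For a suitable $x_0$ it follows that
\[
H(j+1)\ge(1-\delta)\bigl(H(j)-P\{t_j\le x_0\}\bigr).
\]
As $H(j)\ge H(1)^j$, (\ref{superexp}) proves the first assertion.

For Poisson arrivals, the last step together with (\ref{alower}) also gives $a_{k+1}\sim a_k$. Put $d_n=(1-\delta)g_n-g_{n+1}$. For large $M$, (\ref{renewal}) gives $d_n\le\sum_{k\le M}a_kd_{n-k}$ for $n\ge1$. Therefore $d_n\le\rho^{\lfloor n/M\rfloor}$. Since $g_n\ge a_ng_0$, we obtain $\liminf g_{n+1}/g_n\ge1$.

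As $a_k$ is decreasing, (\ref{renewal}) also gives, for every $M\ge0$ and $n\ge1$,
\[
g_{n+1}-g_n\le\sum_{k\le M}a_k(g_{n+1-k}-g_{n-k})+a_Mg_{n-M}.
\]
Let $s=\limsup(g_{n+1}/g_n-1)^+$. The case $M=0$ shows that $s<\infty$. Dividing by $g_n$ and using $\limsup g_{n-k}/g_n\le1$, we get $s\le\rho s+a_M$. Letting $M\to\infty$ gives $s=0$.
\end{proof}

The notation used in later sections is listed below.
\begin{description}
\item[$p_j$, $q_j$]: tail and point probabilities of $L_\infty$;
\item[$t_n$, $N_t$]: renewal epochs and their counting process;
\item[$W$, $G=N_W$]: waiting time in the standard queue, and number of arrivals during it;
\item[$H(j)$, $g_j$]: $P\{G\ge j\}$ and $P\{G=j\}$;
\item[$w_j(k)$]: the kernel of Lemma~\ref{lem:basic};
\item[$R_\mu$, $\nu$]: for Poisson arrivals, the retrial term and its L\'evy measure.
\end{description}

\section{Asymptotic analysis for conditioned geometric sums}\label{sec:3}

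A subexponential geometric sum becomes large through one large summand. Without subexponentiality it may use many summands. We show that, under a condition like (A2), the reciprocals of its partial sums remain uniformly summable in mean under the conditioning.

Let $X=S_J$ be any geometric sum. Fix $c_0>0$, and define the increasing function
\[
\Lambda(y)=c_0\Bigl(1+\frac{y}{\log(e+y)}\Bigr),\qquad y\ge0 .
\]
Call a Borel set $\cA$ \emph{admissible} if $P\{X\in\cA\}>0$ and
\[
P\{y+X\in\cA\}\le e^{\Lambda(y)}P\{X\in\cA\}\qquad\mbox{for all }y\ge0 .
\]

\begin{theorem}\label{th:key}
There is a function $\eta(M)$, tending to $0$ as $M\to\infty$, such that for all $M\ge1$ and all admissible $\cA$,
\begin{equation}\label{key}
E\Bigl[\frac1{M+X};\,X+X'\in\cA\Bigr]\le\eta(M)\,P\{X\in\cA\}.
\end{equation}
\end{theorem}

Write $P_\cA$ and $E_\cA$ for probability and expectation given $X\in\cA$. We use two properties. First, under $P_\cA$ and given $J$, the summands $Y_1,\ldots,Y_J$ are exchangeable. Second, if an event $\mathcal B\subset\{S_k\le y\}$ depends only on $Y_1,\ldots,Y_k$, the lack of memory of $J$ gives
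\begin{equation}\label{delete}
P_\cA\{J\ge k,\ \mathcal B\}\le\alpha^kP\{\mathcal B\}e^{\Lambda(y)}.
\end{equation}

\begin{lemma}\label{lem:slow}
Let $b=\alpha^{1/10}$. For each $c\ge1$ there is $k_0$ such that, for all $k\ge k_0$ and all admissible $\cA$,
\[
P_\cA\{J\ge k,\ S_k\le ck\log k\}\le b^{2k}.
\]
\end{lemma}

\begin{proof}
Choose $\delta\in(0,1/2)$ so small that $l=\lceil\delta k\rceil$ satisfies $\binom kl\le\alpha^{-k/4}$ and $l\le k/2$ for large $k$. For $k\ge3$ we have $\Lambda(ck\log k)\le2c_0ck$. Choose $y_0$ with $P\{Y_1>y_0\}^\delta\le e^{-2c_0c}$.

Either some $l$ of the first $k$ summands exceed $y_0$, or some $k-l$ of them are at most $y_0$. By (\ref{delete}), the first case contributes at most
\[
\alpha^k\binom klP\{Y_1>y_0\}^le^{2c_0ck}\le\alpha^{3k/4}.
\]
By exchangeability and (\ref{delete}), the second contributes at most
\[
\binom klP_\cA\{J\ge k-l,\ S_{k-l}\le ky_0\}\le\alpha^{k/4}e^{\Lambda(ky_0)}.
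\]
Since $\Lambda(ky_0)=o(k)$, the total is at most $\alpha^{k/5}$ for large $k$.
\end{proof}

Growth of order $k\log k$ is not enough, because $\sum1/(k\log k)$ diverges. In the following proof, exchangeability improves it to order $k\log J$.

\subsection{A proof of Theorem~\ref{th:key}}

Fix $c\ge1$. For $v\in\{1,2,4,\ldots\}$ let $I_v=\{v^3\le J<8v^3\}$, and consider $v\ge\max\{2,k_0\}$. On $I_v$, call an index $1\le k\le J$ \emph{slow} if $S_k\le ck\log v$. The other indices satisfy
\begin{equation}\label{fast}
\sum_{k\le J,\ k\ {\rm not\ slow}}\frac1{1+S_k}\le\frac{1+\log(8v^3)}{c\log v}\le\frac8c .
\end{equation}
For $k\ge v$, Lemma~\ref{lem:slow} gives
\begin{equation}\label{largek}
P_\cA\{I_v,\ k\mbox{ slow}\}\le b^{v}.
\end{equation}

Now let $k<v$. Put $n=\lfloor v^3/k\rfloor$ and $r=\lceil v/k\rceil$, so that $v\le rk<2v$ and $r/n\le4/v^2$. Divide the first $nk$ summands into $n$ consecutive blocks of length $k$. Call a block small if its sum is at most $ck\log v$, and let $\xi$ be the fraction of small blocks. By exchangeability,
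\[
P_\cA\{I_v,\ k\mbox{ slow}\}=E_\cA[\xi;I_v].
\]
Exchangeability and Lemma~\ref{lem:slow} also give
\begin{align*}
E_\cA\bigl[((\xi-r/n)^+)^r;I_v\bigr]
&\le E_\cA\Bigl[\binom{n\xi}{r}\Big/\binom nr;I_v\Bigr]
=P_\cA\{I_v,\mbox{ the first $r$ blocks are small}\}\\
&\le P_\cA\{J\ge rk,\ S_{rk}\le c\,rk\log(rk)\}\le b^{2rk}.
\end{align*}
By Markov's inequality, $P_\cA\{I_v,\ \xi>r/n+b^k\}\le b^{rk}\le b^v$. Therefore
\begin{equation}\label{smallk}
P_\cA\{I_v,\ k\mbox{ slow}\}\le\Bigl(b^k+\frac4{v^2}\Bigr)P_\cA\{I_v\}+b^v,\qquad k<v .
\end{equation}

Indices $k>K$ occur only on events $I_v$ with $v\ge v_0=K^{1/3}/2$. For large $K$, summing (\ref{fast})--(\ref{smallk}) gives
\[
E_\cA\sum_{K<k\le J}\frac1{1+S_k}\le\frac8c+\frac{b^K}{1-b}+\frac4{v_0}+\sum_{v\ge v_0}8v^3b^v .
\]
As $c$ is arbitrary, the left side tends to $0$ as $K\to\infty$, uniformly in $\cA$. Finally, the lack of memory of $J$ gives
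\begin{align*}
E\Bigl[\frac1{M+X};X+X'\in\cA\Bigr]
&=(1-\alpha)\sum_{k\ge0}\alpha^kE\Bigl[\frac1{M+S_k};S_k+X'\in\cA\Bigr]\\
&=(1-\alpha)P\{X\in\cA\}\,E_\cA\sum_{k=0}^J\frac1{M+S_k}.
\end{align*}
The terms with $k\le K$ in the last sum add up to at most $(K+1)/M$. Letting $M\to\infty$ and then $K\to\infty$ proves the theorem. \hfill$\Box$

\subsection{From waiting times to numbers of customers}

Assume (A2). Since $P\{W\ge y\}\ge\frac12\Fb(y+2/\lambda)$, we can choose $c_0$ with $P\{W\ge y\}\ge e^{-\Lambda(y)}$ for all $y\ge0$. By (\ref{nwu}), every half-line $[x,\infty)$ is then admissible for $W$. Hence
\begin{equation}\label{keyW}
E\Bigl[\frac1{M+W};\,W+W'\ge x\Bigr]\le\eta(M)P\{W\ge x\},\qquad x\ge0 .
\end{equation}

\begin{lemma}\label{lem:kernel}
If (\ref{keyW}) holds with $\eta(M)\to0$, and in particular under (A2), then
\[
\lim_{M\to\infty}\ \sup_j\ \sum_{k=M}^{j-1}\frac{w_j(k)}{k+1}=0 .
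\]
\end{lemma}

\begin{proof}
We have
\[
\frac{H(k)}{k+1}=\sum_{n\ge k}\Bigl[\frac{g_n}{n+1}+\frac{H(n+1)}{(n+1)(n+2)}\Bigr],
\qquad
\sum_{k\le n}g_{j-1-k}=H(j-1-n).
\]
Interchanging sums and using (\ref{super}), we obtain
\begin{equation}\label{parts}
\sum_{k=M}^{j-1}\frac{w_j(k)}{k+1}\le\frac1{H(1)H(j)}\sum_{n\ge M}\frac{g_n}{n+1}H(j-n)+\frac1{M+1}.
\end{equation}

Let $c=2/\lambda$. Given $t_n$, the events $\{W\ge t_n\}$ and $\{t_{n+1}>c(n+1)\}$ are independent. Their conditional probabilities are monotone in $t_n$ in opposite directions, so the events are negatively correlated. Thus
\[
g_n\le H(n)P\{t_{n+1}>c(n+1)\}+P\{N_W=n,\ W<c(n+1)\}.
\]
On the last event, $M+W\le(1+c)(n+1)$ if $n\ge M$. Consequently,
\begin{equation}\label{split}
\sum_{n\ge M}\frac{g_n}{n+1}H(j-n)\le H(j)\sum_{n>M}\frac{P\{t_n>cn\}}n
+(1+c)E\Bigl[\frac1{M+W};N_W+N'_{W'}\ge j\Bigr].
\end{equation}
Spitzer (1956)~\cite{Spi} showed that $\sum n^{-1}P\{t_n>cn\}<\infty$ whenever $c>ET$. It remains to bound the expectation.

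Let $x,y\ge0$, and let $T$ be independent of $(t_n)$. Conditioning on $N_x$ gives
\[
P\{N_x+N'_y\ge j\}\le P\{t_j\le x\}+\sum_{n<j}P\{x-T<t_n\le x,\ t_j\le x+y\}.
\]
Given $T$, cover $(x-T,x]$ by $\lceil T\rceil$ intervals of unit length. For one such interval $I$, let $\sigma$ be the first index with $t_\sigma\in I$. If $t_{\sigma+l}\in I$, the $l$ increments following $\sigma$ have sum at most $1$. Deleting them leaves an i.i.d.\ sequence independent of them. Hence
\[
\sum_{n<j}P\{t_n\in I,\ t_j\le x+y\}\le\sum_{l=0}^jP\{t_l\le1\}P\{t_{j-l}\le x+y\}.
\]
So $P\{N_x+N'_y\ge j\}$ is at most $2+1/\lambda$ times the last sum. Take $x=W$, $y=W'$, and apply (\ref{keyW}) given $t_{j-l}$. The expectation in (\ref{split}) is then at most
\[
C\eta(M)\sum_{l=0}^jP\{t_l\le1\}H(j-l)\le C\eta(M)H(j)\sum_{l\ge0}P\{t_l\le1\}H(1)^{-l}.
\]
The series converges by (\ref{superexp}). With (\ref{parts}) and (\ref{split}), this proves the lemma.
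\end{proof}

\section{A comparison inequality for the tail probabilities of $L_\mu$ and $L_\infty$}\label{sec:4}

The retrial queue differs from the standard queue only in that its server may be idle while customers are present. We insert this idle time gradually, in the spirit of perturbation analysis (see Glasserman (1991)~\cite{Gla}).

The retrial queue regenerates whenever an arrival finds it empty. Morozov (2007)~\cite{Mor} proved that the regeneration cycle has finite mean if $\rho<1$ and $P\{T>B\}>0$. For one server, the second condition follows from the first. Stationary probabilities are therefore cycle averages.

Let $u_n$ be the stationary probability that the server is idle with $n$ customers in the orbit, and put $\bar u(k)=\sum_{n>k}u_n$. Consider a busy period of the \emph{standard} queue that starts with $n\ge1$ customers and a new service, the next arrival being due after a time $a\ge0$. An arrival is counted before a simultaneous departure. Let $D_j(n)$ be the supremum over $a$ of the mean number of departures in this busy period that leave exactly $j$ customers.

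\begin{lemma}\label{lem:interp}
For $j,k\ge0$,
\begin{equation}\label{interp}
0\le P\{L_\mu>j\}-p_j\le\sum_{n\ge1}u_nD_j(n),
\qquad
\bar u(k)\le\frac{P\{L_\mu>k\}}{\mu\beta_1(k+1)}.
\end{equation}
\end{lemma}

\begin{proof}
Take one cycle of the retrial queue, with arrivals at $t_0=0,t_1,\ldots,t_{\zeta-1}$ and length $t_\zeta$. Give the $k$th service the length $B_k$. For $s\ge0$, let system $s$ agree with the retrial queue up to time $s$, and afterwards serve whenever a customer is present. System $0$ is the standard queue, and system $t_\zeta$ is the retrial queue throughout the cycle. Let $d_k(s)$ be the $k$th departure time in system $s$, for $k\le\zeta$.

Suppose that at time $s$ the retrial server is idle, the orbit is not empty, and the next service is the $i$th. Then, for $k\ge i$,
\[
d_k(s)=\max\Bigl\{s+B_i+\cdots+B_k,\ \max_{i<l\le k}(t_{l-1}+B_l+\cdots+B_k)\Bigr\}.
\]
Outside such idle periods, system $s$ does not change with $s$. Thus $d_k$ is continuous and piecewise linear. Its slope is $1$ if $s$ lies in such an idle period and the $k$th service belongs to the busy period of system $s$ that starts at $s$. Otherwise its slope is $0$. In particular, every system is empty just before $t_\zeta$.

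During $[t_{k+j-1},t_{k+j})$ exactly $k+j$ customers have arrived. So the time that system $s$ spends above $j$ in the cycle is
\[
\Phi(s)=\sum_{k=1}^{\zeta}\mbox{length of }\bigl([t_{k+j-1},t_{k+j})\cap[0,d_k(s))\bigr).
\]
For almost every $s$ in these idle periods, $\Phi'(s)$ is the number of departures that leave exactly $j$ customers in the busy period starting at $s$. Elsewhere $\Phi'(s)=0$.

Given the history up to $s$ and the next arrival epoch, the later interarrival times and the unused service times have their original joint distribution. Hence the conditional mean of $\Phi'(s)$ is at most $D_j(n)$ when the idle server has $n$ customers in the orbit. Integration gives
\[
0\le E[\Phi(t_\zeta)-\Phi(0)]\le Et_\zeta\sum_{n\ge1}u_nD_j(n).
\]
Both queues regenerate at $t_\zeta$, so division by $Et_\zeta$ proves the first assertion.

Successful retrials from an orbit of size $n$ occur at long-run rate $n\mu u_n$. Each starts a service of mean $\beta_1$, during which at least $n$ customers are present. Therefore $\mu\beta_1\sum_{n>k}nu_n\le P\{L_\mu>k\}$, which proves the second assertion.
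\end{proof}

\begin{lemma}\label{lem:D}
For all $n\ge1$ and $j\ge0$, $D_j(n)\le CH(j-n)$. If $B$ is unbounded, then also $D_j(n)\le C_ng_{j-1}$ for $j\ge2$, where $C_n$ does not depend on $j$.
\end{lemma}

\begin{proof}
Suppose that a departure leaves $j$ customers, and the next arrival is due after a time $a$. The mean number of later departures in the busy period that leave $j$ customers is at most
\[
\sum_{k\ge1}P\{a+t_{k-1}\le B_1+\cdots+B_k<a+t_k\}
=\sum_{k\ge1}P\{a-B_k\le Z_{k-1}<a-B_k+T_k\}.
\]
The walk $Z$ is transient, so its mean number of visits to an interval of unit length is uniformly bounded. As $(B_k,T_k)$ is independent of $Z_{k-1}$, the sum is at most $C(1+ET)$.

It follows that $D_j(n)\le C\pi_j(n)$, where $\pi_j(n)$ is the largest probability, over $a$, that some departure of the busy period leaves at least $j$ customers. Earlier arrivals can only help, so the largest value occurs at $a=0$. In that case the busy period starts with $n+1$ customers and a new interarrival time. For $j>n+1$,
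\[
\pi_j(n)\le P\{B_1+\cdots+B_k\ge t_{j-n-1+k}\mbox{ for some }k\ge1\}\le H(j-n-1).
\]
The bound $\pi_j(n)\le H(j-n-1)$ is trivial for the other $j$. Now (\ref{super}) gives the first assertion.

In an ordinary busy period, $n+1$ customers arrive during the first service with probability $P\{B>t_{n+1}\}>0$. From the last of these arrivals onwards, the system evolves as in the case $a=0$, except that all services are delayed by the rest of the first one. The delay can only increase the numbers left by departures. These numbers fall by at most one at a time and end at zero. So, with probability at least $P\{B>t_{n+1}\}\pi_j(n)$, some departure leaves exactly $j$ customers. By (\ref{depart}), the mean number of such departures in an ordinary busy period is a constant times $g_{j-1}$. This gives the second assertion.
\end{proof}

\begin{theorem}\label{th:compare}
Let $\phi(j)=P\{L_\mu>j\}/H(j)$. For every $F_\beta$ there is $C$ such that, for all $M,j\ge0$,
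\begin{equation}\label{compare}
0\le\frac{P\{L_\mu>j\}-p_j}{H(j)}\le\sum_{n=1}^M\frac{D_j(n)}{H(j)}
+C\bar u(M)\frac{H(j-M)}{H(j)}+C\sum_{k=M}^{j-1}\frac{w_j(k)}{k+1}\phi(k).
\end{equation}
\end{theorem}

\begin{proof}
In (\ref{interp}), use $D_j(n)\le CH(j-n)$ for $n>M$. Summation by parts gives
\[
\sum_{n>M}u_nH(j-n)=\bar u(M)H(j-M)+\sum_{k=M}^{j-1}\bar u(k)g_{j-1-k}.
\]
Insert the bound for $\bar u(k)$ from (\ref{interp}) into the last sum.
\end{proof}

\section{Tail equivalence and its threshold}\label{sec:5}

\subsection{A proof of Theorem~\ref{th:main}(i) and (ii)}

The lower bound in (\ref{universal}) is contained in (\ref{compare}). Taking $M=0$ there and using (\ref{pH}), we find $C_1\ge1$ such that
\begin{equation}\label{volterra}
\phi(j)\le C_1+C_1\sum_{k=0}^{j-1}\frac{w_j(k)}{k+1}\phi(k),\qquad j\ge0 .
\end{equation}
Put $C_2=C_1/H(1)$ and $y_K=C_1+C_2\sum_{k<K}\phi(k)/(k+1)$. By (\ref{wbounds}), $\phi(K)\le y_K$. Hence
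\[
y_{K+1}\le\Bigl(1+\frac{C_2}{K+1}\Bigr)y_K,\qquad\mbox{and so}\qquad y_K\le C_1(K+1)^{C_2}.
\]
Suppose that $K$ satisfies
\begin{equation}\label{half}
C_1\sum_{k=K}^{i-1}\frac{w_i(k)}{k+1}\le\frac12\qquad\mbox{for all }i\le j .
\end{equation}
Then (\ref{volterra}) gives $\max_{i\le j}\phi(i)\le y_K+\frac12\max_{i\le j}\phi(i)$. Therefore
\begin{equation}\label{phibound}
\phi(j)\le2C_1(K+1)^{C_2}.
\end{equation}
By (\ref{wbounds}), condition (\ref{half}) always holds for $K=\lceil2C_2(1+\log(1/H(j)))\rceil$. Together with (\ref{pH}), this proves (i).

Under (A2), Lemma~\ref{lem:kernel} provides one $K$ for which (\ref{half}) holds for every $j$. Thus $\phi$ is bounded, which is the first assertion of (ii).

Assume (A1) as well. By Lemma~\ref{lem:long}, $H(j-M)\sim H(j)$ and $g_{j-1}=o(H(j))$. By Lemma~\ref{lem:D}, the first sum in (\ref{compare}) then tends to $0$ for each fixed $M$. So
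\[
\limsup_{j\to\infty}\frac{P\{L_\mu>j\}-p_j}{H(j)}
\le C\bar u(M)+C\sup_k\phi(k)\,\sup_j\sum_{k=M}^{j-1}\frac{w_j(k)}{k+1}.
\]
The right side tends to $0$ as $M\to\infty$. Since $p_j\ge\rho H(j)$, (ii) follows. \hfill$\Box$

\begin{remark}\label{rem:sub}
The proof also carries subexponential equivalence over to renewal arrivals. If the equilibrium distribution of $F_\beta$ is subexponential, then so is $W$, by the Pakes--Veraverbeke theorem (see Foss, Korshunov and Zachary (2011)~\cite{FKZ}, Chapter 5). Then (\ref{keyW}) holds with $\eta(M)=C/M$, and $H(j+1)\sim H(j)$ as in Lemma~\ref{lem:long}. So (\ref{equiv}) holds in this case, whether or not (A2) does.
\end{remark}

\subsection{A proof of Theorem~\ref{th:main}(iii)}

We construct a tail that is nearly exponential over very long intervals. Let the arrivals be Poisson with $\lambda=1$, and put $\Omega(t)=\omega(t)(\log t)/t$, so that $\Omega(t)\to\infty$. Start from $\varepsilon_1=1/16$ and $h_0=1$. Given $\varepsilon_i$, define
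\[
K_i=\frac{24\,i}{\varepsilon_i^2}\log\frac4{\varepsilon_i},\qquad
j_i=\lfloor e^{K_i/h_i}\rfloor,\qquad
b_i=\Bigl\lceil\frac3{h_i}\log\frac4{\varepsilon_i}\Bigr\rceil,\qquad
\varepsilon_{i+1}=\frac{\varepsilon_i}2e^{-h_ij_i}.
\]
Here $h_i\in(0,h_{i-1}/2]$ is chosen so small that
\begin{equation}\label{choice}
\frac{\varepsilon_i^2}{4b_i}\sum_{s=2}^{\lfloor j_i/b_i\rfloor}\frac1s\ge i,\qquad
\log\frac2{\varepsilon_i}\le h_ij_i,\qquad
\Omega(t)\ge6K_i\ \mbox{ for }t\ge e^{1/h_i}.
\end{equation}
This is possible, since the first expression tends to $2i$ as $h_i\downarrow0$. Set
\[
\Fb(t)=c_*e^{-4t}+\sum_{i\ge1}f_i(t),\qquad
f_i(t)=\varepsilon_i\bigl(h_i+(1+t)^{-2}\bigr)e^{-h_it},\qquad c_*=1-\sum_if_i(0).
\]
Both $f_i(0)$ and $\int_0^\infty f_i$ are at most $2\varepsilon_i$. Hence $c_*\in[3/4,1]$ and $\rho\le1/2$. The function $\Fb$ is a mixture of exponentials whose rates accumulate at $0$. It is therefore log-convex and decays more slowly than any exponential, which gives (A1).

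\medskip
\noindent{\it The lower bound on $\Fb$.}
For $i\ge2$ and $j_{i-1}\le t\le j_i$,
\begin{equation}\label{three}
-\log\Fb(t)\le\log(1/\varepsilon_i)+h_it+2\log(1+t).
\end{equation}
By (\ref{choice}), the first term is at most $2h_{i-1}j_{i-1}\le2K_{i-1}t/\log t\le\omega(t)/3$. Next, $h_i\log t$ is at most $1$ if $t\le e^{1/h_i}$, and at most $K_i$ otherwise. In both cases it is at most $\Omega(t)/6$, so $h_it\le\omega(t)/6$. The last term is $o(\omega(t))$. Thus $\Fb(t)\ge e^{-\omega(t)}$ for large $t$.

\medskip
\noindent{\it Bounds on $H$.}
Fix $i$, and write $\varepsilon,h,j,b$ for $\varepsilon_i,h_i,j_i,b_i$. The ladder heights of $W$ have the defective density $\Fb$. Let $\widetilde W$ be the geometric sum built from the defective density $f(t)=c_*e^{-4t}+\sum_{l\le i}f_l(t)$. We obtain it from $W$ by stopping before the first summand drawn from a later component. So $\widetilde W\le W$, and
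\[
P\{\widetilde W\ne W\}\le\frac1{1-\rho}\sum_{l>i}2\varepsilon_l\le8\varepsilon_{i+1}\le e^{-hj}.
\]

Since $e^{ht}f(t)$ decreases, a summand of $\widetilde W$ is stochastically smaller than an exponential r.v.\ with rate $h$. The same is true of its overshoot over any level. Let $\gamma\in(0,h)$ solve $\int_0^\infty e^{\gamma t}f(t)dt=1$. Then
\[
\frac{\varepsilon h}{h-\gamma}\le1\le\frac12\cdot\frac h{h-\gamma},
\qquad\mbox{so}\qquad\frac h2\le\gamma\le(1-\varepsilon)h .
\]
We use Lundberg's argument. Stop the martingale $e^{\gamma S_k}1\{J\ge k\}$ of $\widetilde W$ at the first passage above $x\ge0$. This shows that $e^{\gamma x}P\{\widetilde W>x\}$ is the reciprocal of an exponential moment of the overshoot, and that moment lies in $[1,h/(h-\gamma)]$. Hence
\[
\varepsilon e^{-\gamma x}\le P\{\widetilde W>x\}\le e^{-\gamma x}.
\]
Put $z=1+\gamma$, so that $e^{h/3}\le z\le e^h$ and $Ee^{-\gamma t_k}=z^{-k}$. It follows that
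\begin{equation}\label{lundberg}
\varepsilon z^{-k}\le H(k)\le z^{-k}+e^{-hj}\le2z^{-k},\qquad0\le k\le j .
\end{equation}

\medskip
\noindent{\it Failure of equivalence.}
We have $z^{-b}\le\varepsilon/4$. If $(s+1)b\le j$, then (\ref{lundberg}) gives
\begin{equation}\label{blocks}
P\{sb\le G<(s+1)b\}\ge\frac\varepsilon2z^{-sb},\qquad
\frac{H(j-k)}{H(j)}\ge\frac\varepsilon2z^{sb}\quad(k\ge sb).
\end{equation}
Summing over $s\ge1$ and using (\ref{choice}), we obtain
\[
\sum_{k=1}^{j-1}\frac{g_k}{k+1}\frac{H(j-k)}{H(j)}\ge i .
\]
By (\ref{nu}) and (\ref{depart}), for $k\ge1$ we have $P\{R_\mu=k+1\}\ge e^{-|\nu|}\nu_{k+1}=C^{-1}g_k/(k+1)$. The decomposition and (\ref{pH}) now give
\[
P\{L_\mu>j\}\ge\sum_{k=1}^{j-1}P\{R_\mu=k+1\}\,p_{j-k-1}\ge C^{-1}\,i\,p_j\qquad\mbox{at }j=j_i .
\]
Here $C$ does not depend on $i$, which proves (iii). \hfill$\Box$

\begin{remark}\label{rem:nonsub}
Repeat the construction with $j_i=\lfloor K_i/h_i\rfloor$, dropping (\ref{choice}) and taking each $h_i$ sufficiently small. The first two terms in (\ref{three}) are then $o(\log t)$, so $\Fb(t)\ge t^{-3}$ for large $t$, and Assumption A holds. On the other hand, (\ref{blocks}) gives $P\{G+G'\ge j_i\}/H(j_i)\ge\frac14\varepsilon_i^2\lfloor j_i/b_i\rfloor\ge i$. So $L_\infty$ is not subexponential, although (\ref{equiv}) is true.
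\end{remark}

\section{Explicit bound and second order asymptotics for Poisson arrivals}\label{sec:6}

In this section the arrivals are Poisson, and $Y\eqd N_{V_1}$. Let $R$ be any nonnegative integer-valued r.v.\ independent of $L_\infty$, and put $f(j)=P\{L_\infty+R>j\}$ for all integers $j$. Then
\begin{equation}\label{shift}
Ef(j-Y)\le\frac{f(j)}\rho,\qquad
f(j-1)\le\Bigl(1+\frac{3(1-\rho)}{\rho^2}\Bigr)f(j).
\end{equation}
The first inequality holds because, with probability $\rho$, the sum $G$ is a summand $Y$ plus a copy of $G$. It implies $\rho P\{Y\ge1\}(f(j-1)-f(j))\le(1-\rho)f(j)$. The second then follows from
\[
\rho P\{Y\ge1\}=\rho-1+\beta(\lambda)\ge\rho-1+e^{-\rho}\ge\rho^2/3 .
\]

\subsection{A proof of Theorem~\ref{th:bound}}

The density of $V_1$ is at most $1/\beta_1$, so $V_1$ is stochastically larger than $\beta_1U$, with $U$ uniform on $(0,1)$. Hence
\[
\mu\beta_1\theta_2\le E\frac2{U+U'}=4\log2<3 .
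\]
The mean of $m+1$ numbers is the average of the means obtained by omitting one of them. Convexity of $1/x$ therefore gives $\theta_{m+1}\le\theta_m$. For even $m$ it also bounds $m/V_m$ by an average of copies of $2/V_2$, which gives uniform integrability. Since $EV_1=\beta_2/(2\beta_1)$, the law of large numbers gives $\theta_m\downarrow\theta_\infty$.

By (\ref{nu}), $R_\mu$ is a sum of independent compound Poisson r.v.'s $R^{(k)}$, $k\ge1$, with L\'evy measures
\[
\nu^{(k)}_n=\frac{\lambda\rho^k}{\mu n}P\{N_{V_k}=n-1\}
=\frac{\rho^k}\mu E\Bigl[\frac1{V_k};N_{V_k}=n\Bigr],\qquad n\ge1 .
\]
Thus $R^{(1)}$ is stochastically dominated by a compound Poisson r.v.\ with rate $\lambda\rho/\mu$ and jumps $1+Y$. For $k\ge2$, weighting the distribution of $V_k$ by $1/x$ makes it stochastically smaller. So $R^{(k)}$ is dominated by a compound Poisson r.v.\ with rate $\theta_k\rho^k/k$ and jumps $Y_1+\cdots+Y_k$.

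Take $R=\sum_{k\ge m}R^{(k)}$ in the definition of $f$. Since $\theta_k\le\theta_m$ for $k\ge m$, $R$ is dominated by a r.v.\ with generating function
\[
\exp\Bigl\{\theta_m\sum_{k\ge1}\frac{\rho^k}k\bigl((Ez^Y)^k-1\bigr)\Bigr\}=(Ez^G)^{\theta_m}.
\]
Let $\Pi(t)$ be a compound Poisson process with rate $\rho/(1-\rho)$ and jumps $Y$. At an independent time $\Gamma_a$ it has generating function $(Ez^G)^a$. With $N_B$ independent of $\Pi$, put $\sigma=\inf\{t\ge0:N_B+\Pi(t)>j\}$. Then $p_j=P\{\Gamma_1\ge\sigma\}=Ee^{-\sigma}$. The function $\Psi_{\theta_m}$ is concave, so Jensen's inequality gives
\begin{equation}\label{jensen}
f(j)\le P\{\Gamma_{1+\theta_m}\ge\sigma\}=E\Psi_{\theta_m}(e^{-\sigma})\le\Psi_{\theta_m}(p_j).
\end{equation}
For integer convolution powers, gamma bounds of this kind are classical in reliability theory (see Barlow and Proschan (1975)~\cite{BP}).

We now add the remaining terms, using (\ref{cp}) and (\ref{shift}). Each $R^{(k)}$ with $2\le k<m$ multiplies $f$ by at most
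\[
\exp\Bigl\{\frac{\theta_k}k(1-\rho^k)\Bigr\}\le\exp\Bigl\{\frac{3(1-\rho)}{\mu\beta_1}\Bigr\}.
\]
The term $R^{(1)}$ multiplies it by at most
\[
\exp\Bigl\{\frac\lambda\mu\Bigl(1+\frac{3(1-\rho)}{\rho^2}-\rho\Bigr)\Bigr\}
\le\exp\Bigl\{\frac{4(1-\rho)}{\rho\mu\beta_1}\Bigr\}.
\]
Since $4+3(m-2)\le3m$, (\ref{explicit}) follows from (\ref{jensen}).

Finally, let $\beta_2<\infty$, $\rho\uparrow1$ and $d=\lambda^2\beta_2/(2(1-\rho))$. For $z=e^{-s/d}$ we have $1-\rho Ez^Y\sim(1-\rho)(1+s)$, uniformly for bounded $s\ge0$. Hence $Ez^{L_\infty}\to(1+s)^{-1}$ and, by (\ref{Rgf}), $Ez^{R_\mu}\to(1+s)^{-\theta_\infty}$. This is the classical heavy traffic limit (see \cite{FT}): $L_\infty/d$ and $L_\mu/d$ converge in distribution to $\Gamma_1$ and $\Gamma_{1+\theta_\infty}$. If $p_j\to p$, then $j/d\to\log(1/p)$, so $P\{L_\mu>j\}\to\Psi_{\theta_\infty}(p)$. The right side of (\ref{explicit}) has the same limit, by continuity. \hfill$\Box$

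\subsection{A proof of Theorem~\ref{th:second}}

Put $\bar\nu(i)=\sum_{k>i}\nu_k$, so that $\Delta(j)=\sum_{n=0}^j\bar\nu(j-n)q_n$. Let $R(t)$ be a compound Poisson process with L\'evy measure $\nu$, independent of $L_\infty$. Then $R(t)\eqd R_{\mu/t}$. Write $q_n(t)=P\{L_\infty+R(t)=n\}$. Differentiating $P\{L_\infty+R(t)>j\}$ in $t$ gives
\begin{equation}\label{duhamel}
P\{L_\mu>j\}-p_j=\int_0^1\sum_{n=0}^j\bar\nu(j-n)q_n(t)\,dt=\int_0^1E\Delta(j-R(t))\,dt .
\end{equation}

\medskip
\noindent{\it Part (i).}
Since $P\{R_\mu=k\}\ge e^{-|\nu|}\nu_k$, we have $P\{L_\mu>j\}-p_j\ge e^{-|\nu|}\Delta(j)$. So the condition is necessary.

Conversely, suppose that $\Delta(i)\le\delta p_i$ for $i\ge i_0$. As $\Delta\le|\nu|$, (\ref{duhamel}) gives
\[
P\{L_\mu>j\}-p_j\le\delta P\{L_\mu>j\}+|\nu|P\{R_\mu>j-i_0\}.
\]
By (\ref{nu}), $nP\{R_\mu=n\}=\sum_kk\nu_kP\{R_\mu=n-k\}\le CP\{L_\mu=n\}$. Together with (\ref{shift}), this shows that $P\{R_\mu>j-i_0\}=O(P\{L_\mu>j\}/j)$. As $\delta$ is arbitrary, (\ref{equiv}) follows.

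\medskip
\noindent{\it Part (ii), point probabilities.}
By (\ref{renewal}), $g_j\ge a_yg_{j-y}$ for integers $1\le y\le j$. By (\ref{alower}) and (A2), all the sets $\{j\}$, $j\ge0$, are therefore admissible for $G$, with a common $c_0$. By Lemma~\ref{lem:long} and (\ref{depart}), $q_{j+1}\sim q_j$, and $q_j/g_j$ is bounded away from $0$ and $\infty$. Theorem~\ref{th:key} now gives
\[
\sum_{k>M}\nu_kq_{j-k}\le C\sum_k\frac{g_kg_{j-k}}{M+k}\le C\eta(M)q_j\qquad\mbox{for all }j .
\]
Let $R^*$ be the sum of the jumps of $R_\mu$ that do not exceed $M$. By (\ref{cp}),
\[
P\{L_\mu=j\}\le e^{C\eta(M)}Eq_{j-R^*}.
\]
We have $q_{j-k}\le C^kq_j$, and $R^*$ has all exponential moments. Dominated convergence gives $Eq_{j-R^*}\sim q_j$. Letting $M\to\infty$, we obtain $\limsup P\{L_\mu=j\}/q_j\le1$. Fatou's lemma gives the matching lower bound.

\medskip
\noindent{\it Part (ii), the second order term.}
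Fix $t\in(0,1]$ and $\delta>0$. The result just proved, with retrial rate $\mu/t$, provides $n_0$ such that $|q_n(t)-q_n|\le\delta q_n$ for $n>n_0$. Both sequences sum to $1$, so $|\sum_{n\le n_0}(q_n(t)-q_n)|\le\delta$. Also, $\bar\nu(j+1)\sim\bar\nu(j)$, because $\nu_{k+1}\sim\nu_k$. Therefore
\[
\Bigl|\sum_{n=0}^j\bar\nu(j-n)q_n(t)-\Delta(j)\Bigr|\le\delta\Delta(j)+(\delta+o(1))\bar\nu(j).
\]
Since $\bar\nu(j)\le\Delta(j)/q_0$, the integrand in (\ref{duhamel}) is asymptotic to $\Delta(j)$. It is at most $C\Delta(j)$, because $q_n(t)\le e^{|\nu|}q_n(1)\le Cq_n$. Dominated convergence completes the proof. \hfill$\Box$

\section{Concluding remarks and numerical results}\label{sec:7}

For the single server queue with renewal arrivals and exponential retrial times, equivalence does not depend on a single big jump. Retrials waste a time of order $1/n$ per service at level $n$. Under (A2), the accumulated effect of this waste at high levels is negligible, however the queue becomes large. Our proof uses (\ref{nwu}), and it does not cover several servers.

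Theorem~\ref{th:second} contains the retrial term of the known $M/G/1$ expansions. Let $\Fb$ be regularly varying with index $-a<-1$. Standard local asymptotics for geometric sums (\cite{FKZ}, Chapter 4) give $q_j\sim\lambda^a\Fb(j)/(1-\rho)$. Moreover, $\sum_{k>j}q_k/k\sim q_j/a$ and $\sum_{i\ge0}\sum_{k>i}q_k/k=\rho$. Hence
\[
\Delta(j)\sim\frac{\lambda^{a+1}(\rho+1/a)}{\mu(1-\rho)^2}\,\Fb(j).
\]
This is the part of the second order term in \cite{LZ} that depends on $\mu$; see also \cite{LMZ}.

Theorem~\ref{th:bound} gives a guarantee at finite levels. Let $\theta=3/(\mu\beta_1)\le1$. We have $\Psi_\theta(p)=pE(\Gamma_1+\log(1/p))^\theta/\Gamma(1+\theta)$, and $\Psi_\theta$ increases with $\theta$. So (\ref{explicit}) with $m=2$ and Jensen's inequality give
\begin{equation}\label{simple}
1\le\frac{P\{L_\mu>j\}}{p_j}\le\frac{e^{2\theta(1-\rho)/\rho}}{\Gamma(1+\theta)}\Bigl(1+\log\frac1{p_j}\Bigr)^{\theta}.
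\end{equation}
Thus retrials can be ignored at a small probability level $p$ as soon as $\mu\beta_1$ is large compared with $\log\log(1/p)$. This holds uniformly over all $M/G/1$ queues whose load is bounded away from $0$.

The order $\log\log(1/p)$ is exact. Take exponential service times and $\mu\beta_1=c\log\log(1/p)$. By Theorem~\ref{th:bound}, the heavy traffic ratio is $\Psi_{\theta_\infty}(p)/p$, and this tends to $e^{1/c}$ as $p\downarrow0$.

Table~\ref{tab} lists values of the bound in (\ref{simple}).

\begin{table}[!ht]
\begin{center}
\begin{tabular}{|c|r|r|r|}
\hline
$\mu\beta_1$ & $p_j=10^{-3}$ & $p_j=10^{-6}$ & $p_j=10^{-9}$\\
\hline
3   & 13.04 & 24.43 & 35.82\\
30  & 1.36  & 1.45  & 1.51\\
300 & 1.04  & 1.04  & 1.05\\
\hline
\end{tabular}
\caption{Upper bounds, rounded up, for $P\{L_\mu>j\}/P\{L_\infty>j\}$ with Poisson arrivals. They hold for every service time distribution and every $\rho\in[0.8,1)$.}\label{tab}
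\end{center}
\end{table}

\begin{thebibliography}{99}

\bibitem{Asm} Asmussen, S. (2003). {\it Applied Probability and Queues}, 2nd ed. Springer, New York.

\bibitem{BP} Barlow, R.E. and Proschan, F. (1975). {\it Statistical Theory of Reliability and Life Testing}. Holt, Rinehart and Winston, New York.

\bibitem{Brown} Brown, M. (1990). Error bounds for exponential approximations of geometric convolutions. {\it Annals of Probability} 18, 1388--1402.

\bibitem{FT} Falin, G.I. and Templeton, J.G.C. (1997). {\it Retrial Queues}. Chapman \& Hall, London.

\bibitem{FKZ} Foss, S., Korshunov, D. and Zachary, S. (2011). {\it An Introduction to Heavy-Tailed and Subexponential Distributions}. Springer, New York.

\bibitem{GOR} Garsia, A., Orey, S. and Rodemich, E. (1962). Asymptotic behavior of successive coefficients of some power series. {\it Illinois Journal of Mathematics} 6, 620--629.

\bibitem{Gla} Glasserman, P. (1991). {\it Gradient Estimation via Perturbation Analysis}. Kluwer, Boston.

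\bibitem{KKK} Kim, J., Kim, B. and Ko, S.-S. (2007). Tail asymptotics for the queue size distribution in an $M/G/1$ retrial queue. {\it Journal of Applied Probability} 44, 1111--1118.

\bibitem{LMZ} Liu, B., Min, J. and Zhao, Y.Q. (2018). Refined tail asymptotic properties for the $M^X/G/1$ retrial queue. arXiv:1801.02525.

\bibitem{LZ} Liu, B. and Zhao, Y.Q. (2018). Second order asymptotic properties for the tail probability of the number of customers in the $M/G/1$ retrial queue. arXiv:1801.09607.

\bibitem{Mas} Masuyama, H. (2013). Subexponential tail equivalence of the queue length distributions of $BMAP/GI/1$ queues with and without retrials. arXiv:1310.4608.

\bibitem{Mor} Morozov, E. (2007). A multiserver retrial queue: regenerative stability analysis. {\it Queueing Systems} 56, 157--168.

\bibitem{SLL} Shang, W., Liu, L. and Li, Q.-L. (2006). Tail asymptotics for the queue length in an $M/G/1$ retrial queue. {\it Queueing Systems} 52, 193--198.

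\bibitem{Spi} Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. {\it Transactions of the American Mathematical Society} 82, 323--339.

\bibitem{XFW} Xu, H., Foss, S. and Wang, Y. (2015). Convolution and convolution-root properties of long-tailed distributions. {\it Extremes} 18, 605--628.

\bibitem{Yam} Yamamuro, K. (2012). The queue length in an $M/G/1$ batch arrival retrial queue. {\it Queueing Systems} 70, 187--205.

\end{thebibliography}

\end{document}
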